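# One Inequality for Generalized Byzantine-tolerant SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short, self-contained proof of the three Byzantine resilience theorems of Xie, Koyejo and Gupta, for the geometric median, the marginal median and the mean around median. It rests on a single inequality: the squared distance from any point to a geometric median is at most the sum of its squared distances to any strict majority of the inputs. The proof covers every minority of Byzantine values, and each constant it gives is at most the original one.

## 1 Introduction

A server that averages stochastic gradients can be misled by a single corrupted value. Xie et al. (2018a) studied three median-based replacements for the average. Their main result (Theorems 3–5 of that paper) is that all three are Byzantine resilient in the sense of Blanchard et al. (2017), provided that fewer than half of the inputs are corrupted and the gradient noise is small enough. For the two coordinate-wise rules, the corrupted workers may differ from one coordinate to the next.

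The original analysis treats the rules in turn. Each has its own lemma, bias estimate and expansion of higher moments, and the lemma for the geometric median is quoted without proof. Later work handles the marginal median as a collection of one-dimensional geometric medians. However, the bounds used there lose a factor that grows as the corrupted fraction approaches one half, so they do not recover the original theorem for the marginal median.

We remove that factor. If $m$ is a geometric median of $z_1,\dots,z_n$ in a Euclidean space and $H$ contains more than half of the indices, then

$$
\|m-c\|^2\le\sum_{i\in H}\|z_i-c\|^2\qquad\text{for every point } c .
$$

Resilience consists of two conditions. Taking $c$ to be the true gradient gives the first, and taking $c=0$ gives the second. Our contributions are as follows.

- We prove this inequality and deduce the three theorems together. The whole proof is in Appendices A.1 and A.2 and uses no outside result on robustness.
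- For $n$ workers and $q$ Byzantine values, the proof improves the original constant for the geometric median from $\frac{2n-2q}{n-2q}\sqrt{n-q}$ to $\sqrt{n-q}$. For the mean around median it improves $\sqrt{10(n-q)}$ to $3\sqrt{n-q}$.
- As a supplement (Appendix A.3), we show that the original constants remain valid when the attacker chooses the corrupted positions after seeing the gradients. The original argument does not cover this case.

## 2 Model

We consider one round of synchronous SGD with $n$ workers. The workers compute i.i.d. vectors $v_1,\dots,v_n\in\mathbb R^d$, distributed as $G$, where

$$
\mathbb E[G]=g,\qquad \mathbb E\|G-g\|^2=d\sigma^2 .
$$

The server receives $\tilde v_1,\dots,\tilde v_n$ and applies an aggregation rule to obtain a vector $A$. It then replaces the parameter $x$ by $x-\gamma A$, where $\gamma$ is the learning rate. We write $(v_i)_j$ for coordinate $j$ of $v_i$. Throughout, $q$ is an integer with $0\le q\le\lceil n/2\rceil-1$, so that $n-q>n/2$.

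## 3 Byzantine Resilience

We recall the two failure models and the property to be proved, following Blanchard et al. (2017) and Xie et al. (2018a).

**Definition 1 (Byzantine models).** In the *generalized* model, each coordinate $j\in[d]$ has a set $H_j\subseteq[n]$ of size $n-q$ such that $(\tilde v_i)_j=(v_i)_j$ for $i\in H_j$. All other entries are arbitrary. The *classic* model requires in addition that $H_1=\dots=H_d$.

An arbitrary entry may equal the correct one, so having fewer than $q$ corruptions is included. The corrupted values may depend on all the gradients. As in the original proofs, the sets $H_j$ are unknown to the server but fixed before the round's gradients are drawn. Appendix A.3 drops this convention.

**Definition 2 (Resilience).** Let $0\le\alpha<\pi/2$. A rule is *classic* (respectively *dimensional*) *$(\alpha,q)$-Byzantine resilient* if, under every attack in the classic (respectively generalized) model:

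- **(i)** $\langle\mathbb E[A],g\rangle\ge(1-\sin\alpha)\|g\|^2>0$;
- **(ii)** for $r=2,3,4$, the moment $\mathbb E\|A\|^r$ is at most a linear combination of products $\mathbb E\|G\|^{r_1}\cdots\mathbb E\|G\|^{r_{n-q}}$ with $r_1+\dots+r_{n-q}=r$.

We say that a rule is resilient *with constant $\eta$* if, whenever $\eta\sqrt d\,\sigma<\|g\|$, it is $(\alpha,q)$-Byzantine resilient for the angle given by

$$
\sin\alpha=\frac{\eta\sqrt d\,\sigma}{\|g\|}.
$$

## 4 Median-based Aggregation

Theorems 1–3 below contain Theorems 3–5 of Xie et al. (2018a), whose constants are $\eta_1,\eta_2,\eta_3$. Their common proof is in the appendix. Ties in the definitions may be broken in any measurable way.

### 4.1 Geometric Median

**Definition 3.** $\mathrm{GeoMed}$ outputs a minimizer $\lambda$ of $y\mapsto\sum_{i=1}^n\|y-\tilde v_i\|$ over $\mathbb R^d$.

**Theorem 1.** *GeoMed is classic Byzantine resilient with every constant $\eta\ge\sqrt{n-q}$, and in particular with $\eta_1=\frac{2n-2q}{n-2q}\sqrt{n-q}$.*

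### 4.2 Marginal Median

**Definition 4.** $\mathrm{MarMed}$ outputs the vector $\mu$ whose coordinate $\mu_j$ is a median of $(\tilde v_1)_j,\dots,(\tilde v_n)_j$. For even $n$, any point of the closed interval between the two middle values is allowed.

Recall that a median is a geometric median in $\mathbb R$. Indeed, it lies between the $k$th smallest and the $k$th largest value for every $k$, and so minimizes the total distance to each such pair.

**Theorem 2.** *MarMed is dimensional Byzantine resilient with every constant $\eta\ge\eta_2=\sqrt{n-q}$.*

### 4.3 Beyond Median

**Definition 5.** $\mathrm{MeaMed}$, the mean around median, outputs the vector $\rho$ whose coordinate $\rho_j$ is the average of the $n-q$ values among $(\tilde v_1)_j,\dots,(\tilde v_n)_j$ closest to $\mu_j$.

**Theorem 3.** *MeaMed is dimensional Byzantine resilient with every constant $\eta\ge3\sqrt{n-q}$, and in particular with $\eta_3=\sqrt{10(n-q)}$.*

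## 5 Related Works

The argument closest to ours is Lemma 2.1(a) of Minsker (2015), from which we take the idea of differentiating the objective from the median towards a reference point. Minsker encloses the good points in one ball and bounds all their angles by the worst one. This gives the radius of the ball times $(n-q)/\sqrt{n(n-2q)}$. We keep each point's own angle and sum the squares. We do not know of an earlier statement of the resulting inequality.

The other standard argument uses only minimality and the triangle inequality. It goes back at least to Lopuhaä and Rousseeuw (1991). Versions appear in Cohen et al. (2016), Wu et al. (2020) and Allouah et al. (2023), and recently in Bolatov et al. (2026) and the formalization of Sharma et al. (2027). In the form given by Wu et al., it yields $\eta=2(n-q)/(n-2q)$. This is smaller than our constant when $n-2q>2\sqrt{n-q}$, and the argument also applies to approximate minimizers. At $n=2q+1$, however, it gives $2(n-q)$, where Theorem 2 requires $\sqrt{n-q}$.

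Karimireddy et al. (2022) already analyze the marginal median as $d$ scalar geometric medians. Deriving stochastic guarantees from a deterministic bound on the rule is the approach of Farhadkhani et al. (2022) and Allouah et al. (2023). Xie et al. (2018b) use the mean squared error itself as the resilience criterion. Our step from the median to the mean around median is the observation behind Lemma 5 of Xie et al. (2018a), and we reprove it where it is used.

The present proof is simpler than these routes in three respects.

- **One argument for both medians.** To reach the original constants for all $q<n/2$, either earlier bound on the geometric median must be supplemented by a separate order-statistics argument for the scalar median. Lemma 1 replaces both arguments.
- **One bound for both conditions.** Conditions (i) and (ii), for all three rules, come from substituting two points into inequality (1) below. No multinomial expansion or equivalence of norms is needed.
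- **No ratios to track.** The only coefficients in the deterministic part are $1$ and $3$. The quantity $n-2q$ never enters the estimates.

The proof also bypasses two repairable slips in the original. The intermediate bound $\langle\mathbb E[A],g\rangle\ge(1-\sin^2\alpha)\|g\|^2$ used there does not follow from $\|\mathbb E[A]-g\|\le\|g\|\sin\alpha$, as the point $(1-\sin\alpha)g$ shows. In addition, the original proofs of condition (ii) exchange two sums as though $H_j$ did not depend on $j$.

## 6 Conclusion

The resilience of the three median-based rules follows from one Euclidean inequality. Since its constant is $1$ in every dimension, the geometric and marginal medians need no separate analyses.

## Appendix

### A.1 The Majority Inequality

**Lemma 1.** *Let $z_1,\dots,z_n\in\mathbb R^k$, let $m$ minimize $y\mapsto\sum_{i=1}^n\|y-z_i\|$, and let $H\subseteq[n]$ have $|H|>n/2$. Then for every $c\in\mathbb R^k$,*

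$$
\|m-c\|^2\le\sum_{i\in H}\|z_i-c\|^2 .
$$

*Proof.* Translate so that $m=0$. If $\langle z_i,c\rangle\le0$ for some $i\in H$, then the single term $\|z_i-c\|^2$ is already at least $\|c\|^2$.

Otherwise $c\neq0$, and each $z_i$ with $i\in H$ is nonzero and makes an angle $\theta_i\in[0,\pi/2)$ with $c$. Move $y$ from $0$ towards $c$ at unit speed. For $i\in H$ the distance to $z_i$ initially falls at rate $\cos\theta_i$, and every other distance grows at rate at most $1$. Since $0$ is a minimizer,

$$
\sum_{i\in H}\cos\theta_i\le n-|H|\le|H|-1 .
$$

The distance from $c$ to the line $\mathbb Rz_i$ is $\|c\|\sin\theta_i$. Hence

$$
\sum_{i\in H}\|z_i-c\|^2\ \ge\ \|c\|^2\sum_{i\in H}(1-\cos^2\theta_i)\ \ge\ \|c\|^2\sum_{i\in H}(1-\cos\theta_i)\ \ge\ \|c\|^2 .\qquad\blacksquare
$$

### A.2 Resilience of the Three Rules

*Proof of Theorems 1–3.* Let $\kappa=1$ for GeoMed and MarMed, and $\kappa=3$ for MeaMed, so that $\eta\ge\kappa\sqrt{n-q}$. We claim that for every $c\in\mathbb R^d$,

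$$
\|A-c\|^2\le\kappa^2\sum_{j=1}^dS_j^2,\qquad\text{where } S_j=\Big(\sum_{i\in H_j}\big((v_i)_j-c_j\big)^2\Big)^{1/2}. \tag{1}
$$

- For GeoMed the sets $H_j$ coincide, and (1) is Lemma 1 in $\mathbb R^d$.
- For MarMed, Lemma 1 in $\mathbb R$ gives $|\mu_j-c_j|\le S_j$.
- For MeaMed, the $n-q$ values indexed by $H_j$ lie within $S_j$ of $c_j$, hence within $2S_j$ of $\mu_j$. The $n-q$ values closest to $\mu_j$ therefore also lie within $2S_j$ of $\mu_j$, and so does their average. Thus $|\rho_j-c_j|\le3S_j$.

**Condition (i):** Take $c=g$ in (1). By Jensen's inequality,

$$
\|\mathbb E[A]-g\|^2\le\mathbb E\|A-g\|^2\le\kappa^2(n-q)\,d\sigma^2\le\eta^2d\sigma^2=\|g\|^2\sin^2\alpha .
$$

The Cauchy–Schwarz inequality now gives

$$
\langle\mathbb E[A],g\rangle\ge\|g\|^2-\|\mathbb E[A]-g\|\,\|g\|\ge(1-\sin\alpha)\|g\|^2>0. \tag{2}
$$

**Condition (ii):** Take $c=0$ in (1) and enlarge each $H_j$ to $[n]$. This gives $\|A\|^2\le\kappa^2\sum_{i=1}^n\|v_i\|^2$, where the $v_i$ are the gradients before corruption. For $r\ge2$, convexity of $t\mapsto t^{r/2}$ yields

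$$
\mathbb E\|A\|^r\le\kappa^rn^{r/2}\,\mathbb E\|G\|^r .
$$

This has the required form, with exponents $(r,0,\dots,0)$. $\blacksquare$

### A.3 Supplement: Adaptively Chosen Positions

Nothing above depends on this subsection. If the sets $H_j$ depend on the gradients, a sum of squared errors over $H_j$ need not have expectation $n-q$ times the variance. Both the original proof and Appendix A.2 use that identity. The original conclusions nevertheless hold.

**Proposition 1.** *Suppose that the sets $H_j$ may depend on $v_1,\dots,v_n$. Then GeoMed is classic Byzantine resilient with constant $\eta_1$, and MarMed and MeaMed are dimensional Byzantine resilient with constants $\eta_2$ and $\eta_3$.*

*Proof.* Inequality (1) holds for every outcome, so the proof of condition (ii) is unchanged. By (2), it suffices to show $\|\mathbb E[A]-g\|^2\le\eta^2d\sigma^2$ for the relevant constant $\eta$.

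For GeoMed, take $c=g$ in (1) and enlarge each $H_j$ to $[n]$. This gives $\mathbb E\|\lambda-g\|^2\le nd\sigma^2$, and $n\le4(n-q)\le\eta_1^2$.

For the other two rules, fix $j$ and let $\sigma_j^2$ be the variance of $G_j$. Let $a$ and $b$ be the minimum and maximum of $(v_i)_j-g_j$ over all $i\in[n]$. At least $n-q>n/2$ received values lie in $[g_j+a,\,g_j+b]$, so $\mu_j$ lies there too. These values are within $b-a$ of $\mu_j$, and hence so is $\rho_j$. Therefore

$$
a\le\mu_j-g_j\le b,\qquad 2a-b\le\rho_j-g_j\le2b-a. \tag{3}
$$

We bound $\mathbb E[b]$ by the method of Gumbel (1954) and Hartley and David (1954). Let $Q$ be the quantile function of $G_j-g_j$, so that $\int_0^1Q(u)^2\,du=\sigma_j^2$. Then $b$ is distributed as $Q$ evaluated at the maximum of $n$ independent uniform variables on $(0,1)$. By Cauchy–Schwarz,

$$
\mathbb E[b]=\int_0^1Q(u)\,nu^{n-1}\,du\le\frac{n\,\sigma_j}{\sqrt{2n-1}}\le\sqrt{\frac{n+1}{2}}\,\sigma_j\le\sqrt{n-q}\,\sigma_j .
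$$

The last two steps use $2n^2\le(n+1)(2n-1)$ and $2q\le n-1$. Changing signs gives the same bound for $\mathbb E[-a]$. Taking expectations in (3), we obtain

$$
|\mathbb E[\mu_j]-g_j|\le\sqrt{n-q}\,\sigma_j=\eta_2\sigma_j,\qquad|\mathbb E[\rho_j]-g_j|\le3\sqrt{n-q}\,\sigma_j\le\eta_3\sigma_j .
$$

Squaring and summing over $j$ finishes the proof, since $\sum_j\sigma_j^2=d\sigma^2$. $\blacksquare$
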